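\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Minimax Inference on Counterfactual Distributions\\ under a Continuous-Time Multiplicative IV Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiplicative instrumental variable (MIV) model identifies the treatment-free outcome distribution when treatment is decided once. We study the case where treatment can start at any moment, hidden confounders evolve over time, and an exogenous binary instrument switches on and off. The instrument multiplies the current hazard of starting treatment by an unknown nonrandom factor, with no carry-over. The latent hazard is any bounded process, and treatment effects are unrestricted. We prove that the minimax exponent for estimating the treatment-free distribution is exactly $1/5$, over models in which the factor is Lipschitz and bounded away from one, the mean latent hazard is bounded away from zero, and the instrument satisfies a positivity condition on its switching times. The lower bound is of order $n^{-1/5}$, and we construct a confidence band of expected width $O(n^{-1/5+\eta})$ for every $\eta>0$. Given known bounds on the hazard, the factor and its Lipschitz constant, the band has finite-sample coverage for any law and any strength of the instrument. It yields confidence sets for quantile treatment effects on the treated. We also prove identification without multiplicativity, when all finite switching patterns can occur and the latent hazard is determined by the history of the instrument's latent effect.
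\end{abstract}

\section{Introduction}

An instrumental variable (IV) point identifies a causal effect only together with some further condition. The multiplicative IV (MIV) model of \citet{liu2025} supplies a condition that concerns treatment uptake alone: the instrument and the hidden confounder enter the probability of treatment as separate factors. \citet{lee2025} showed that this model identifies general functionals of the treatment-free distribution among the treated, including its quantiles, and developed root-$n$ inference for them. They asked for extensions to non-binary treatments and for methods with finite-sample validity.

A common non-binary treatment is a \emph{time}. A patient may start a drug, and a job seeker may enter a program, at any point of the follow-up. The reasons for starting change over time and are often unrecorded. Instruments change over time as well: a drug goes in and out of stock, or an outreach campaign is switched on and off. Weighting methods for such data multiply one IV weight per decision time \citep{michael2024}. In the multiplicative model the variance of this product is exponential in the number of decision times, so the point-treatment method cannot be carried to continuous time by refining a grid.

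In this work, we determine what can be learned in continuous time and how fast. Under the conditions summarized in Section~\ref{sec:contrib}, the counterfactual distribution remains identified, although no unbiased weight with finite variance exists. It can still be estimated at a polynomial rate, and the optimal exponent is $1/5$. The strength of the instrument and its switching rates affect the constants but not this exponent.

\subsection{Notations}

For functions on $[0,1]$, we write $\ip{f}{g}=\int_0^1f_tg_t\,dt$. The supremum norm is $\|\cdot\|_\infty$ and the Euclidean norm is $\|\cdot\|_2$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

Let $\mathcal Z$ be the set of right-continuous paths $z:[0,1]\to\{0,1\}$ with finitely many switches, all in $(0,1)$, and let $k(z)$ be the number of switches. The reference measure $\mu$ on $\mathcal Z$ is, for each initial value and each $k$, Lebesgue measure on the ordered switching times. It gives mass one to each constant path.

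\subsection{Problem setup}

We observe independent copies of $O=(Z,S,Y)$. The instrument $Z\in\mathcal Z$ has law $P_Z$ and is recorded over the whole follow-up $[0,1]$. Treatment starts at time $S\in(0,1]\cup\{\infty\}$, where $\infty$ means never, and we set $A=\One{S\le1}$. The outcome $Y$ is real-valued, and $Y^s$ is its counterfactual value under start time $s$. The unmeasured confounder $U$ takes values in an arbitrary measurable space. It may contain the entire treatment-free trajectory of any time-varying confounders.

\begin{assumption}\label{asm:iv}
The following core IV conditions hold.
\begin{enumerate}
\item $Y=Y^S$ almost surely. (consistency)
\item $(Z,S)\indep Y^\infty\mid U$. (weak ignorability and exclusion)
\item $U\indep Z$. (IV independence)
\end{enumerate}
\end{assumption}

\begin{assumption}[No carry-over]\label{asm:hazard}
There are bounded, jointly measurable processes $\lambda_t=\lambda_t(U)$ and $\Delta_t=\Delta_t(U)$, with $\lambda\ge0$ and $\lambda+\Delta\ge0$, such that
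\[
\Pb\{S>t\mid Z,U\}=\exp\Big(-\int_0^t(\lambda_x+Z_x\Delta_x)\,dx\Big),\qquad 0\le t\le1 .
\]
\end{assumption}

Thus $\lambda_t$ is a unit's hazard of starting treatment while the instrument is off, and $\Delta_t$ is the change caused by turning it on. Past values of the instrument have no effect on the current hazard. We write $\Lambda_t=\int_0^t\lambda_x\,dx$. No continuity or Markov property is required of $\lambda$ or $\Delta$. We omit measured covariates, noting that a discrete baseline covariate can be handled by stratification.

Our primary target is
\[
F(y)=\Pb\{Y^\infty\le y\}.
\]
It determines the following quantities.

\paragraph{Counterfactual distribution on the treated.}
By consistency,
\begin{equation}\label{eqn:treated}
\Pb\{A=1\}\,F_{Y^\infty\mid A=1}(y)=F(y)-\Pb\{A=0,Y\le y\}.
\end{equation}
This covers every parameter defined by a moment equation $\E[M(Y^\infty,\beta)\mid A=1]=0$.

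\paragraph{Average and quantile treatment effects on the treated.}
These are $\mathrm{ATT}=\E[Y-Y^\infty\mid A=1]$ and $\mathrm{QTT}=F^{-1}_{Y\mid A=1}(q)-F^{-1}_{Y^\infty\mid A=1}(q)$, where $q\in(0,1)$.

\paragraph{Survival under informative dropout.}
Let $S$ be a dropout time and $Y^\infty$ a failure time truncated at one. Include $Y^\infty$ in $U$, and let the dropout hazard vanish after failure. Then $1-F$ is the survival function on $[0,1)$. Our estimator of $F$ does not use the outcomes of units with $S\le1$, so these may be missing.

\subsection{Main contributions}\label{sec:contrib}

All results are under Assumptions~\ref{asm:iv} and~\ref{asm:hazard}.

\paragraph{The minimax exponent in the continuous-time MIV model.}
Suppose that the instrument multiplies the hazard by an unknown Lipschitz function $\theta_t$. We assume that $|\theta_t-1|$ and $\E[\lambda_t]$ are bounded away from zero, and that $P_Z$ satisfies a positivity condition met by Markov instruments with rates bounded above and below. The minimax risk for $F$ in supremum norm is then $n^{-1/5+o(1)}$ (Corollary~\ref{cor:minimax}). The lower bound also holds for the ATT and the QTT, even when $\theta$ and $P_Z$ are known. The upper bound rests on a multiscale construction of signed weights (Theorem~\ref{thm:weights}), which is the main technical step.

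\paragraph{Finite-sample inference.}
Given known bounds on $\lambda$, on $\theta$ and on its Lipschitz constant, we construct a confidence band for $F$ with guaranteed coverage at every sample size. Coverage holds for every $P_Z$ and for arbitrarily weak instruments. Under the conditions of the previous paragraph, the width of the band attains the minimax exponent, without knowledge of $P_Z$ (Theorem~\ref{thm:band}).

\paragraph{Identification beyond the multiplicative model.}
If every finite switching pattern can occur, identification needs only that $\lambda_t$ be some unknown function of the past of $\Delta$ (Theorem~\ref{thm:id}). If ignorability, exclusion and positivity hold at all start times, the population law of $Y^s$ is identified as well, for almost every $s$.

\subsection{Related work}

Our starting point is the point-treatment theory of \citet{liu2025} and \citet{lee2025}; see \citet{liu2026} for a later development of the MIV model. For time-varying treatments, \citet{robins1994} and \citet{ying2023} use instruments together with structural nested models for the treatment effect. \citet{michael2024} extend the additive IV model of \citet{wang2018} to a fixed number of periods. They require that no hidden confounder modify the additive effect of the instrument on treatment, whereas we obtain information from such modification. Recent work includes \citet{wang2026}, on principal effects under a hidden Markov model for adherence, and \citet{pennig2026}, on instruments for continuous-time stochastic processes.

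In econometrics, \citet{abbring2003} identify effects of treatment timing from mixed proportional hazard models for both the treatment and the outcome. \citet{beyhum2022} use a baseline instrument, rank invariance and a completeness condition, and estimate a parametric outcome model. It has long been known that time-varying regressors help to identify frailty distributions \citep{heckman1994,brinch2007,ruf2020}, and Theorem~\ref{thm:id} builds on this idea. \citet{botosaru2013} and \citet{effraimidis2016} study identification in duration models with time-varying frailty. Our problem requires the joint law of a frailty process and a counterfactual outcome. To our knowledge, no earlier work gives a minimax rate or a finite-sample confidence band for it.

Several of our tools are classical. Imitating a fractional input by rapid switching is the chattering principle of control theory \citep{warga1972}. Our truncation of a multiscale expansion follows the idea of sparse grids \citep{smolyak1963}. Choosing linear weights by their worst-case bias follows \citet{donoho1994} and \citet{armstrong2018}. We treat the unknown $\theta$ through a preliminary confidence set, as in \citet{berger1994}.

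\section{Main results}

Section~\ref{sec:id} introduces the model and establishes identification. Section~\ref{sec:est} constructs the weights and the confidence band, and Section~\ref{sec:functional} applies the band to functionals. Section~\ref{sec:lower} gives the lower bounds. Proofs are in the Appendix.

\subsection{Continuous-time multiplicative IV model}\label{sec:id}

\begin{assumption}[Multiplicative IV assumption]\label{asm:miv}
There is a nonrandom measurable function $\theta:[0,1]\to[0,\infty)$ such that $\Delta_t=(\theta_t-1)\lambda_t$.
\end{assumption}

The hazard is then $\theta_t^{Z_t}\lambda_t(U)$, with the convention $0^0=1$. This is a Cox model with a time-varying coefficient and an unrestricted bounded frailty process.

Identification uses only one consequence of this structure. Let $\mathcal D$ be the set of bounded measurable functions on $[0,1]$, and let $\mathcal F_s$ be the $\sigma$-field on $\mathcal D$ generated by the maps $d\mapsto\int_0^td_x\,dx$, $t\le s$. A function on $(0,1]\times\mathcal D$ is \emph{predictable} if it is measurable for the $\sigma$-field generated by the sets $(s,t]\times E$, $E\in\mathcal F_s$. The condition we need is that, for some predictable $\phi$,
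\begin{equation}\label{eqn:reveal}
\lambda_t=\phi(t,\Delta)\quad\text{for almost every $t$, almost surely.}
\end{equation}
In words, units with the same history of responsiveness to the instrument have the same current hazard when it is off. The function $\phi$ is unknown.

\begin{proposition}\label{prop:examples}
Under Assumption~\ref{asm:hazard}, condition~\eqref{eqn:reveal} holds in each of the following cases.
\begin{enumerate}
\item Assumption~\ref{asm:miv} holds, and $\theta_t\ne1$ for almost every $t$.
\item The hazard is $H(g(t,Z_t)+U_t)$, where $U_t$ is a scalar process, $H:\R\to\R$ is strictly convex, $g$ is measurable, and $g(t,1)\ne g(t,0)$ for all $t$.
\item $U\in[0,1]^p$, the function $\Delta_t(u)$ is Lipschitz in $(t,u)$, and $u\mapsto(\Delta_t(u))_{t\le s}$ is injective for every $s>0$.
\end{enumerate}
The injectivity in the third case is generic. For any Lipschitz $\Delta$, it holds for $\Delta_t(u)+\sum_{j=1}^{2p+1}t^jb_j^\top u$, for Lebesgue-almost every $b_1,\dots,b_{2p+1}\in\R^p$.
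\end{proposition}

We call a quantity \emph{identified} if it is the same in any two models that satisfy the stated conditions and give the same law of $O$.

\begin{theorem}\label{thm:id}
Suppose that Assumptions~\ref{asm:iv} and~\ref{asm:hazard} and condition~\eqref{eqn:reveal} hold, and that $\mu\ll P_Z$.
\begin{enumerate}
\item The joint law of $(Y^\infty,Z,S)$ is identified.
\item Suppose also that $\lambda>0$ and that ignorability and exclusion hold at all start times. That is, a single kernel $\Pi_s(\cdot\mid u)$ gives both the law of $Y^s$ given $U=u$ and the law of $Y$ given $(U,Z,S)=(u,z,s)$. Then the law of $Y^s$ is identified for almost every $s\in(0,1]$.
\end{enumerate}
\end{theorem}

The second part concerns the whole population, while the point-treatment MIV model identifies effects on the treated. The difference arises because, in continuous time, the propensity to start at time $s$ can be recovered from the instrument's effect before $s$, and can then be divided out.

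\subsection{Estimation and inference on the counterfactual distribution}\label{sec:est}

We now work under Assumption~\ref{asm:miv}. The observed law satisfies
\begin{equation}\label{eqn:observed}
\Pb\{A=0,Y\le y\mid Z=z\}=\E\big[\One{Y^\infty\le y}\,e^{-\Lambda_1-\ip z\Delta}\big].
\end{equation}
The right-hand side equals $F(y)$ if we replace $z$ by the path
\begin{equation}\label{eqn:virtual}
a_t=\frac1{1-\theta_t},
\end{equation}
which sets every unit's hazard to zero. When $\theta_t>0$, the value $a_t$ lies outside $[0,1]$. Estimating $F$ therefore amounts to extrapolating from binary paths to $a$.

With a single decision time, the probability of remaining untreated is affine in $z$, and the signed weights $1-a$ and $a$ extrapolate it exactly. This is the identification argument for a point treatment. With $T$ decision times and a constant $\theta$, the product of these signed weights has total variation $\{(1+\theta)/|1-\theta|\}^T$. The next theorem shows that approximate extrapolation is possible at polynomial cost.

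\begin{theorem}[Extrapolation weights]\label{thm:weights}
Let $L\ge1$ and $c_0,\eta\in(0,1)$. Suppose that $P_Z(dz)\ge c_0^{k(z)+1}\mu(dz)$, and let $a:[0,1]\to[-L,L]$ be $L$-Lipschitz. For every integer $m\ge0$, there is a function $W:\mathcal Z\to\R$ such that
\[
\sup_{\|d\|_\infty\le L}\Big|\E\big[W(Z)e^{-\ip Zd}\big]-e^{-\ip ad}\Big|\le Ce^{-(1-\eta)m},
\qquad
\E[W(Z)^2]^{1/2}\le Ce^{(3/2+2\eta)m}.
\]
The constant $C$ depends only on $L$, $c_0$ and $\eta$.
\end{theorem}

To interpret the exponents, consider the first derivative of~\eqref{eqn:observed} in $z$. It can be approximated by difference quotients over pulses of length about $h$, with bias of order $h$. Such pulses occur with probability of order $h$, so the variance is of order $1/(nh^3)$. The two errors balance at $h=n^{-1/5}$. Extrapolation, however, needs derivatives of all orders, and using $j$ pulses of length $h$ for the $j$th derivative would give variance of order $1/(nh^{3j})$. Theorem~\ref{thm:weights} shows that all orders together cost essentially no more than the first. Its proof uses pulses of many lengths and keeps a combination of them only if its contribution exceeds the desired accuracy.

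\subsubsection{Procedure with finite-sample coverage}

Coverage requires only the following bounds.

\begin{assumption}\label{asm:bounds}
For a known $L\ge1$, we have $0\le\lambda\le L$ and $\theta\in\Theta_L$, where $\Theta_L$ is the set of $L$-Lipschitz functions from $[0,1]$ to $[0,L]$.
\end{assumption}

Suppose that we have $2n$ observations. Algorithm~\ref{alg:band} uses half of them to build a confidence set for $\theta$, by comparing units whose instrument has just turned on with units whose instrument stays off. It then weights the other half so as to control the worst-case bias over that set.

\begin{algorithm}[ht]
\caption{Confidence band for the treatment-free distribution}\label{alg:band}
\textbf{Input:} Data $O_1,\dots,O_{2n}$, bound $L$, level $\alpha\in(0,1)$.

\textbf{Step 1:} Set $J=\lceil n^{1/5}\rceil$, $h=1/J$, $I_j=((j-1)h,jh]$, $\ell=\log(16nJ/\alpha)$ and $\gamma=4+\sqrt{\log(4/\alpha)/2}$.

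\textbf{Step 2:} Among units $n+1,\dots,2n$, let group $0$ contain those with $Z\equiv0$. For $j=2,\dots,J$, let group $j$ contain those with $Z_0=0$ and exactly one switch, located in $I_{j-1}$. Let $N_0,N_j$ be the group sizes. Let $\hat q_j$ and $\hat p_j$ be the fractions of group $0$ and of group $j$, respectively, with $S\in I_j$.

\textbf{Step 3:} Let $\widehat\Theta$ be the set of $\vartheta\in\Theta_L$ such that, for every $j\ge2$ with $N_0N_j>0$,
\begin{equation}\label{eqn:theta}
|\hat p_j-\vartheta_{jh}\,\hat q_j|\le3L^4h^2+\sqrt{\ell/(2N_j)}+L\sqrt{\ell/(2N_0)}.
\end{equation}
If this set is empty, use $\widehat\Theta=\Theta_L$.

\textbf{Step 4:} For $w\in\R^n$, define
\[
B(w)=\sup_{\vartheta\in\widehat\Theta}\ \sup_{0\le f\le L}\Big|\sum_{i=1}^nw_i\exp\Big(-\int_0^1\vartheta_t^{Z_{i,t}}f_t\,dt\Big)-1\Big|,
\]
where $f$ ranges over measurable functions. Let $\hat w$ be the first vector, in a fixed enumeration of $\mathbb Q^n$, at which $B(w)+\gamma\|w\|_2$ is at most twice its infimum. Set $\hat r=B(\hat w)+\gamma\|\hat w\|_2$.

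\textbf{Output:} The estimator $\widehat F(y)=\sum_{i=1}^n\hat w_i\One{A_i=0,Y_i\le y}$, clipped to $[0,1]$, and the band $\widehat F\pm\hat r$.
\end{algorithm}

The criterion in Step 4 is continuous, positive and coercive, so $\hat w$ exists. The algorithm uses neither $P_Z$ nor the function $W$ of Theorem~\ref{thm:weights}. That function serves to show that the infimum is small under the next assumption.

\begin{assumption}\label{asm:regular}
For some $c_0\in(0,1)$, we have $P_Z(dz)\ge c_0^{k(z)+1}\mu(dz)$, and $|\theta_t-1|\ge c_0$ and $\E[\lambda_t]\ge c_0$ for all $t$.
\end{assumption}

The condition on $P_Z$ holds if both initial values are possible and the switching intensity, given the instrument's past, is bounded away from zero and infinity.

\begin{theorem}\label{thm:band}
Suppose that Assumptions~\ref{asm:iv}--\ref{asm:bounds} hold. Then, for every $n$ and every $P_Z$,
\[
\Pb\big\{\|\widehat F-F\|_\infty\le\hat r\big\}\ge1-\alpha .
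\]
If Assumption~\ref{asm:regular} also holds, then for every $\eta>0$,
\[
\E[\hat r]+\E\|\widehat F-F\|_\infty\le Cn^{-1/5+\eta},
\]
where $C$ depends only on $L$, $c_0$, $\alpha$ and $\eta$.
\end{theorem}

\begin{remark}
Step 4 is a convex problem in $w$, but evaluating $B(w)$ involves a supremum over functions. We make no claim about its running time. Coverage is preserved if $B$ is replaced by any upper bound, and for any weights that depend only on $\widehat\Theta$ and $Z_1,\dots,Z_n$.
\end{remark}

\subsection{Inference on a functional of the counterfactual distribution}\label{sec:functional}

Let $\hat\rho=n^{-1}\sum_{i\le n}A_i$, and let $\widehat H_j(y)=n^{-1}\sum_{i\le n}\One{A_i=j,Y_i\le y}$ for $j=0,1$. Motivated by~\eqref{eqn:treated}, define $\widehat{\mathcal G}$ as the set of pairs of distribution functions $(G_0,G_1)$ with
\[
\|\hat\rho G_0-(\widehat F-\widehat H_0)\|_\infty\le\hat r+2\gamma/\sqrt n,
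\qquad
\|\hat\rho G_1-\widehat H_1\|_\infty\le2\gamma/\sqrt n .
\]
The image of $\widehat{\mathcal G}$ under any functional is a confidence set for that functional. For example,
\[
\widehat C_{\mathrm{QTT}}=\big\{G_1^{-1}(q)-G_0^{-1}(q):(G_0,G_1)\in\widehat{\mathcal G}\big\}.
\]

\begin{corollary}\label{cor:functional}
Suppose that Assumptions~\ref{asm:iv}--\ref{asm:bounds} hold and $\Pb\{A=1\}>0$. For every $n$, the set $\widehat{\mathcal G}$ contains $(F_{Y^\infty\mid A=1},F_{Y\mid A=1})$ with probability at least $1-\alpha$. Hence the resulting confidence sets are valid simultaneously for all functionals.

If Assumption~\ref{asm:regular} also holds, and both distributions have densities bounded away from zero near their $q$-quantiles, then $\widehat C_{\mathrm{QTT}}$ has diameter $O_P(n^{-1/5+\eta})$ for every $\eta>0$.
\end{corollary}

\subsection{Lower bounds}\label{sec:lower}

Fix a constant $\theta\in(0,\infty)\setminus\{1\}$, and a law $P_Z$ with $P_Z(dz)\le K^{k(z)+1}\mu(dz)$ for some $K<\infty$. Let $\mathcal M_0$ consist of the models that satisfy Assumptions~\ref{asm:iv}--\ref{asm:miv} with this $\theta$ and this $P_Z$, with $1\le\lambda\le2$, and with outcomes in $[0,2]$. For $\kappa>0$, let $\mathcal M_\kappa$ be the subset in which every path of $\lambda-1$ lies in the unit ball of the H\"older space $C^\kappa[0,1]$.

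\begin{theorem}\label{thm:lower}
Let $\kappa\ge0$ and $\epsilon_n=n^{-(1+2\kappa)/(5+4\kappa)}$. Let $\beta^*$ be $F(1)$, the ATT, or the QTT at a fixed $q\in(0,1)$. There is $c>0$ such that, for every $n$,
\[
\inf_{\hat\beta}\ \sup_{\mathcal M_\kappa}\ \Pb\big\{|\hat\beta-\beta^*|\ge c\,\epsilon_n\big\}\ge\frac13,
\]
where $\hat\beta$ ranges over estimators based on $n$ observations. For $\alpha<1/2$, every interval with coverage at least $1-\alpha$ throughout $\mathcal M_\kappa$ has worst-case expected length at least $c_\alpha\epsilon_n$, where $c_\alpha>0$.
\end{theorem}

In particular, there is no square-integrable weight $W(Z)$ that makes $W(Z)\One{A=0,Y\le y}$ unbiased for $F(y)$ throughout $\mathcal M_\kappa$, since it would give a root-$n$ estimator. No finite order of H\"older smoothness restores the parametric rate.

Now take $\kappa=0$ and $\theta=2$, and let $Z$ be the stationary Markov chain with unit switching rates. Its $\mu$-density is the constant $1/(2e)>1/6$. Theorems~\ref{thm:band} and~\ref{thm:lower} then combine to give the following.

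\begin{corollary}[Minimax exponent]\label{cor:minimax}
Let $\mathcal M$ be the class of models satisfying Assumptions~\ref{asm:iv}--\ref{asm:regular} with fixed constants $L\ge2$ and $c_0\le1/6$. For every $\eta>0$ and every $n$,
\[
c\,n^{-1/5}\le\inf_{\widetilde F}\ \sup_{\mathcal M}\ \E\|\widetilde F-F\|_\infty\le C_\eta\,n^{-1/5+\eta},
\]
where $\widetilde F$ ranges over estimators based on $n$ observations.
\end{corollary}

The same constructions show that neither of the two special conditions in Theorem~\ref{thm:id} can be dropped.

\begin{proposition}\label{prop:nonid}
Under Assumptions~\ref{asm:iv} and~\ref{asm:hazard}, the function $F$ is not identified in either of the following cases.
\begin{enumerate}
\item The number of switches of $Z$ is bounded, even if Assumption~\ref{asm:miv} holds with a known constant $\theta\in(0,\infty)\setminus\{1\}$.
\item Condition~\eqref{eqn:reveal} is not imposed, even if $\mu\ll P_Z$ and it is known that $\Delta\equiv1$.
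\end{enumerate}
\end{proposition}

\section{Discussion}

We have found the minimax exponent for counterfactual distributions in a continuous-time MIV model with a binary instrument, bounded hazards and no carry-over. A band with finite-sample coverage attains it. The results also bear on study design. A binary encouragement that is assigned once, or rolled out once, has a bounded number of switches and does not in general identify $F$ in this model. With repeated switching, precision is limited by the rarity of switches that fall close together.

Our results are theoretical, and several questions remain. The upper and lower bounds differ by a factor $n^{o(1)}$, and we do not know whether the lower bound is sharp for $\kappa>0$. We have not obtained rates under the general condition~\eqref{eqn:reveal}, or for the law of $Y^s$ with $s\le1$. A fast algorithm for the weights, and adjustment for continuous covariates, would be needed for routine use.

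\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:examples}}

Define $\dot d(t)=\liminf_{j\to\infty}j\int_{(t-1/j)\vee0}^td_x\,dx$. This is a lower limit of continuous adapted processes, so it is predictable. By Lebesgue's differentiation theorem, $\dot d(t)=d_t$ for almost every $t$. Hence~\eqref{eqn:reveal} holds whenever $\lambda_t=f(t,\Delta_t)$ for a Borel function $f$, with $\phi(t,d)=f(t,\dot d(t))$. In the first case, take $f(t,x)=x/(\theta_t-1)$. In the second, the map $u\mapsto H(g(t,1)+u)-H(g(t,0)+u)$ is continuous and strictly monotone. So $U_t$, and with it $\lambda_t$, is a Borel function of $(t,\Delta_t)$.

In the third case, map $u$ to the sequence of integrals $\int_0^t\Delta_x(u)\,dx$ over rational $t\le1/j$. This is a continuous injection of a compact set, so it has a Borel left inverse. Thus $U=\psi_j(\Delta)$ for an $\mathcal F_{1/j}$-measurable $\psi_j$. Take $\phi(t,d)=\lambda_t(\psi_{j+1}(d))$ for $1/(j+1)<t\le1/j$.

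The last claim follows from a standard embedding argument \citep[cf.][]{sauer1991}. It suffices to treat each $s=1/j$ separately. Evaluate the perturbed function at $2p+1$ distinct times in $(0,s]$. This gives a map $u\mapsto G(u)+Mu$ into $\R^{2p+1}$, where $G$ is Lipschitz. The matrix $M$ is an invertible linear function of $(b_1,\dots,b_{2p+1})$, by the Vandermonde determinant. Suppose that the map takes the same value at $u$ and $u'$, with $u_i\ne u_i'$. Given the other columns of $M$, the $i$th column is then a locally Lipschitz function of $(u,u')\in\R^{2p}$. It therefore lies in a null subset of $\R^{2p+1}$, and Fubini's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

Consider two models with the same law of $O$, and mark the second with primes. Let $L$ bound $\lambda$ and $|\Delta|$ in both. We may restrict $\mathcal D$ to functions with $\|d\|_\infty\le L$, and truncate $\phi$ and $\phi'$ to $[0,L]$.

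\begin{lemma}\label{lem:unique}
Let $\sigma$ be a finite signed measure on $(\mathcal D,\mathcal F_s)$. If $\int e^{-\ip zd}\,\sigma(\mathrm dd)=0$ for every $z\in\mathcal Z$ that vanishes after time $s$, then $\sigma=0$.
\end{lemma}

\begin{proof}
If $s=0$, take $z\equiv0$. Otherwise, fix $0=t_0<\dots<t_k=s$ and $x\in(0,1)^k$, and put $D_j(d)=\int_{t_{j-1}}^{t_j}d_t\,dt$. Divide each $[t_{j-1},t_j)$ into $N$ equal parts, and let $z^N$ equal one on the initial fraction $x_j$ of each part and zero elsewhere. Then $\ip{z^N}d\to\sum_jx_jD_j(d)$ for each $d$. This is clear for continuous $d$, and follows in general by approximation in $L^1$. By bounded convergence, the Laplace transform of the image of $\sigma$ under $(D_1,\dots,D_k)$ vanishes on $(0,1)^k$. The image has compact support, so its transform is entire, and the image is zero. Such cylinder sets form a $\pi$-system that generates $\mathcal F_s$.
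\end{proof}

Each conditional probability given $Z=z$ used below has a version that is continuous in the switching times, namely the one given by the model formula. Since $\mu\ll P_Z$, the versions from the two models agree at every $z\in\mathcal Z$.

\paragraph{Step 1: the two models share the same $\phi$.}
If $z$ vanishes after $s$ and $t\ge s$, then $\Pb\{S>t\mid Z=z\}=\E[e^{-\Lambda_t}e^{-\ip z\Delta}]$. By Lemma~\ref{lem:unique}, the quantities
\[
\E\big[\One{\Delta\in E}e^{-\Lambda_t}\big],\qquad E\in\mathcal F_s,\ t\ge s,
\]
agree in the two models. For predictable sets $\Gamma$, define $\mathfrak m(\Gamma)=\E\int_0^1\One{(t,\Delta)\in\Gamma}e^{-\Lambda_t}\,dt$. For $\Gamma=(s,t]\times E$ with $E\in\mathcal F_s$,
\[
\mathfrak m(\Gamma)=\int_s^t\E\big[\One{\Delta\in E}e^{-\Lambda_x}\big]dx,
\qquad
\int_\Gamma\phi\,d\mathfrak m=\E\big[\One{\Delta\in E}(e^{-\Lambda_s}-e^{-\Lambda_t})\big].
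\]
These sets form a generating $\pi$-system, so $\mathfrak m=\mathfrak m'$ and $\phi\,d\mathfrak m=\phi'\,d\mathfrak m'$. Since $\phi$ and $\phi'$ are predictable, they agree $\mathfrak m'$-almost everywhere. Thus~\eqref{eqn:reveal} holds with $\phi$ in both models. In both, the cumulative hazard is $\Phi_t(\Delta)$, where $\Phi_t(d)=\int_0^t\phi(x,d)\,dx$ is predictable.

\paragraph{Step 2: the treatment-free outcome.}
For a Borel set $B$,
\[
\Pb\{S=\infty,Y\in B\mid Z=z\}=\E\big[\One{Y^\infty\in B}e^{-\Phi_1(\Delta)}e^{-\ip z\Delta}\big].
\]
Lemma~\ref{lem:unique} identifies the measure $E\mapsto\E[\One{Y^\infty\in B,\Delta\in E}e^{-\Phi_1(\Delta)}]$ on $\mathcal F_1$. Multiplying it by $e^{\Phi_1}$ identifies the joint law of $(Y^\infty,\Delta)$. The first claim follows, because
\[
\Pb\{Y^\infty\in B,S>t\mid Z=z\}=\E\Big[\One{Y^\infty\in B}\exp\Big(-\Phi_t(\Delta)-\int_0^tz_x\Delta_x\,dx\Big)\Big].
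\]

\paragraph{Step 3: the other start times.}
If $z$ vanishes after $s$, then for $s<t\le1$,
\[
\Pb\{s<S\le t,Y\in B\mid Z=z\}=\E\Big[e^{-\ip z\Delta}\int_s^t\lambda_xe^{-\Lambda_x}\Pi_x(B\mid U)\,dx\Big].
\]
Lemma~\ref{lem:unique} and the $\pi$-system argument identify the measure
\[
\Gamma\mapsto\E\int_0^1\One{(x,\Delta)\in\Gamma}\lambda_xe^{-\Lambda_x}\Pi_x(B\mid U)\,dx
\]
on predictable sets. Integrate the nonnegative predictable function $\One{x\le t,\ \phi>0}e^{\Phi_x}/\phi$ against it. Since $\lambda>0$, the result is $\int_0^t\Pb\{Y^x\in B\}\,dx$. Differentiating in $t$, for half-lines $B$ with rational endpoints, proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:weights}}

We first construct signed weights on paths that switch only at the split points of a fixed binary partition. We then randomize the partition to obtain a density with respect to $P_Z$. Constants depend only on $L$, $c_0$ and $\eta$. In particular, they do not depend on the partition or its depth.

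\paragraph{Step 1: the construction.}
Let $I_\varnothing=[0,1)$. For each binary word $v$ of length less than $N$, split $I_v$ at a point $s_v$ of its middle third, into a left part $I_{v0}$ and a right part $I_{v1}$. Words of length $N$ are leaves. Let $h_v=|I_v|$, and let $a_v$ be the value of $a$ at the left endpoint of $I_v$. With $\chi=(1/3)^{1+\eta}+(2/3)^{1+\eta}<1$,
\begin{equation}\label{eqn:contract}
h_{v0}^e+h_{v1}^e\le\chi h_v^e\quad\text{for every exponent }e\ge1+\eta,
\qquad\text{and so}\qquad\sum_vh_v^{1+\eta}\le\frac1{1-\chi}.
\end{equation}

Let $\mathcal H_v$ be the space of complex measures on the finite set of binary paths on $I_v$ that are constant on each leaf interval. For $\nu_0\in\mathcal H_{v0}$ and $\nu_1\in\mathcal H_{v1}$, let $\nu_0\nu_1\in\mathcal H_v$ be their product measure, with paths concatenated. Write $1$ for the point mass at the zero path. We regard $\mathcal H_{v0}$ and $\mathcal H_{v1}$ as subspaces of $\mathcal H_v$ by extending paths by zero. Let $X_v$ be the point mass at the all-one path on $I_v$ minus the point mass at the zero path. Then
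\begin{equation}\label{eqn:X}
X_v=X_{v0}+X_{v1}+X_{v0}X_{v1}.
\end{equation}

We define $\mathcal H_v$-valued polynomials $R_v$ in a complex variable $\zeta$. At leaves, $R_v=0$. At other nodes, let $n_v=\lceil\log(1/h_v)\rceil$ and
\begin{align}
D_v&=(a_{v0}-a_v)X_{v0}+(a_{v1}-a_v)X_{v1}+(a_{v0}a_{v1}-a_v)X_{v0}X_{v1},\notag\\
Q_v&=D_v+a_{v0}X_{v0}R_{v1}+a_{v1}R_{v0}X_{v1}+R_{v0}R_{v1},\notag\\
R_v&=R_{v0}+R_{v1}+\zeta^{n_v}Q_v.\label{eqn:recursion}
\end{align}
Each $R_v$ has total mass zero, by induction. Put
\[
\nu(\zeta)=1+a_\varnothing X_\varnothing+R_\varnothing(\zeta)=\sum_{j\ge0}\nu_{[j]}\zeta^j,
\qquad
\nu^{(m)}=\sum_{j\le m}\nu_{[j]} .
\]
The coefficients $\nu_{[j]}$ are real signed measures.

By~\eqref{eqn:X}, at $\zeta=1$ the recursion reads
\[
1+a_vX_v+R_v=(1+a_{v0}X_{v0}+R_{v0})(1+a_{v1}X_{v1}+R_{v1}).
\]
Therefore $\nu(1)=\prod_{v\text{ leaf}}(1+a_vX_v)$.

\paragraph{Step 2: the bias.}
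For $\nu\in\mathcal H_v$, define
\[
\mathcal L\nu(d)=\sum_z\nu(z)\exp\Big(-\int_{I_v}z_td_t\,dt\Big),
\qquad
|\nu|_*=\sup_{\|d\|_\infty\le L}|\mathcal L\nu(d)|.
\]
The seminorm $|\cdot|_*$ is submultiplicative and is unchanged by extension by zero. We have $|X_v|_*\le Ch_v$. Since $a$ is Lipschitz, $|D_v|_*\le Ch_v^2$.

Let $|\zeta|=e^{1-\eta}$, so that $|\zeta|^{n_v}\le3h_v^{-1+\eta}$. We claim that, for a suitable constant $K_1$,
\begin{equation}\label{eqn:size}
|R_v|_*\le K_1h_v^{1+\eta}\qquad\text{whenever }K_1h_v^\eta\le1 .
\end{equation}
This holds at leaves. At any other such node, the induction hypothesis gives $|R_{v0}|_*,|R_{v1}|_*\le h_v$. Hence $|Q_v|_*\le C_1h_v^2$, where $C_1$ does not depend on $K_1$. By~\eqref{eqn:contract} and~\eqref{eqn:recursion},
\[
|R_v|_*\le(\chi K_1+3C_1)h_v^{1+\eta}.
\]
The choice $K_1=3C_1/(1-\chi)$ proves~\eqref{eqn:size}.

A node of depth $j$ has $h_v\le(2/3)^j$, so the nodes not covered by~\eqref{eqn:size} have bounded depth. A bounded number of further applications of~\eqref{eqn:recursion} gives $|\nu(\zeta)|_*\le C$ on this circle. Cauchy's formula yields $|\nu_{[j]}|_*\le Ce^{-(1-\eta)j}$, and thus $|\nu^{(m)}-\nu(1)|_*\le Ce^{-(1-\eta)m}$.

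At a leaf, the numbers $\mathcal L(1+a_vX_v)(d)$ and $\exp(-\int_{I_v}a_td_t\,dt)$ are both $1+O(h_v)$, and they differ by $O(h_v^2)$. Their products over all leaves therefore differ by at most $C\sum_{v\text{ leaf}}h_v^2\le C(2/3)^N$. Choose $N$ with $(2/3)^N\le e^{-m}$. Then
\begin{equation}\label{eqn:bias}
\sup_{\|d\|_\infty\le L}\big|\mathcal L\nu^{(m)}(d)-e^{-\ip ad}\big|\le Ce^{-(1-\eta)m}.
\end{equation}

\paragraph{Step 3: a weighted square norm.}
Let $p_v=\rho h_v^{1+\eta}$, where $\rho=c_0\{1-(2/3)^\eta\}/3<1$. For a path $z$ on $I_v$, let $\pi(z)$ be the product of $p_{v'}$ over those split points $s_{v'}$ in the interior of $I_v$ at which $z$ switches. Let $\iota(z)\in\{0,1,2\}$ count the ends of $I_v$ next to which $z$ equals one. Define
\[
c_v(z)=\pi(z)^{-1}p_v^{-\iota(z)},
\qquad
\|\nu\|_v^2=\sum_z|\nu(z)|^2c_v(z).
\]
Let $[\nu]_v$ be the seminorm obtained by omitting the zero path from this sum. We use four properties.

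\begin{enumerate}
\item[(i)] $\|\nu_0\nu_1\|_v\le\|\nu_0\|_{v0}\|\nu_1\|_{v1}$. This follows from $c_v(z_0z_1)\le c_{v0}(z_0)c_{v1}(z_1)$. To check the latter, note that $1\le p_v^{-1}\le\min(p_{v0}^{-1},p_{v1}^{-1})$. Each end of $I_v$ is an end of one child interval. A switch at $s_v$ requires one of the two paths to equal one at its inner end.

\item[(ii)] $[\nu_0+\nu_1]_v^2\le[\nu_0]_{v0}^2+[\nu_1]_{v1}^2$. After extension by zero, the supports of $\nu_0$ and $\nu_1$ can meet only at the zero path. Extension does not increase costs, by the inequality in (i).

\item[(iii)] $\|\nu\|_v\le C[\nu]_v$ if $\nu$ has total mass zero. Indeed, the Cauchy--Schwarz inequality gives $|\nu(0)|^2\le[\nu]_v^2\sum_z\pi(z)$. A path is determined by its initial value and its switches, so $\sum_z\pi(z)\le2\prod_{v'}(1+p_{v'})\le C$ by~\eqref{eqn:contract}.

\item[(iv)] $\|X_v\|_v\le Ch_v^{-1-\eta}$ and $\|D_v\|_v\le Ch_v^{-1-\eta}$. These measures have bounded coefficients. They are supported on the constant paths and the paths with a single switch at $s_v$, each of which has $c_v(z)\le p_v^{-2}$.
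\end{enumerate}

Now let $|\zeta|=e^{-(3/2+2\eta)}$, so that $|\zeta|^{n_v}\le h_v^{3/2+2\eta}$. We claim that, for a suitable constant $K_2$,
\begin{equation}\label{eqn:cost}
[R_v]_v\le K_2h_v^{1/2+\eta}\qquad\text{whenever }K_2h_v^{1/2+\eta}\le1 .
\end{equation}
This again holds at leaves. At any other such node, the induction hypothesis and (iii) give $\|R_{v0}\|_{v0},\|R_{v1}\|_{v1}\le C$. By (i), (iv) and $h_{v0},h_{v1}\ge h_v/3$, we get $\|Q_v\|_v\le C_2h_v^{-1-\eta}$, where $C_2$ does not depend on $K_2$. Then (ii) and~\eqref{eqn:contract} give
\[
[R_v]_v\le K_2\big(h_{v0}^{1+2\eta}+h_{v1}^{1+2\eta}\big)^{1/2}+C_2h_v^{1/2+\eta}
\le(\sqrt\chi\,K_2+C_2)h_v^{1/2+\eta}.
\]
The choice $K_2=C_2/(1-\sqrt\chi)$ proves~\eqref{eqn:cost}. The remaining nodes have bounded depth, and their lengths are bounded away from zero. So $\|\nu(\zeta)\|_\varnothing\le C$ on this circle. By Cauchy's formula, $\|\nu_{[j]}\|_\varnothing\le Ce^{(3/2+2\eta)j}$. Summing over $j\le m$,
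\begin{equation}\label{eqn:norm}
\Big(\sum_z\frac{\nu^{(m)}(z)^2}{\pi(z)}\Big)^{1/2}\le\|\nu^{(m)}\|_\varnothing\le Ce^{(3/2+2\eta)m}.
\end{equation}

\paragraph{Step 4: randomizing the partition.}
Generate the partition level by level, drawing each $s_v$ independently and uniformly from the middle third of $I_v$. Write $\E_{\mathrm T}$ for the corresponding expectation. We show that every measurable $f\ge0$ on $\mathcal Z$ satisfies
\begin{equation}\label{eqn:dominate}
\E_{\mathrm T}\sum_z\pi(z)f(z)\le\int f(z)\,c_0^{k(z)}\mu(dz)\le c_0^{-1}\E[f(Z)].
\end{equation}
The second inequality is the hypothesis on $P_Z$. For the first, fix the initial value and the number $k$ of switches. View $f$ as a function on $[0,1]^k$ that vanishes unless its arguments are strictly increasing. The corresponding part of the sum is
\[
\sum_{v_1,\dots,v_k\text{ distinct}}p_{v_1}\cdots p_{v_k}\,f(s_{v_1},\dots,s_{v_k}).
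\]
Consider the terms with prescribed depths $j_1,\dots,j_k$, and let $j$ be the largest depth. Condition on all split points of depth less than $j$. The intervals of depth $j$ are then fixed and disjoint, and their split points are independent. For each of them, $p_v$ times the density of $s_v$ is at most $3\rho(2/3)^{j\eta}$ on $I_v$ and is zero elsewhere.

Hence summing over the nodes of depth $j$ and taking the conditional expectation gives at most the Lebesgue integral of $f$ in those coordinates, times a factor $3\rho(2/3)^{j\eta}$ for each. This integral is a nonrandom function of the remaining coordinates, so we can repeat the argument at the smaller depths. We obtain the bound $\prod_{i=1}^k\{3\rho(2/3)^{j_i\eta}\}\int f$. Summing over all depths gives at most $c_0^k\int f$, by the choice of $\rho$. This proves~\eqref{eqn:dominate}.

By the Cauchy--Schwarz inequality, \eqref{eqn:norm} and~\eqref{eqn:dominate},
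\[
\E_{\mathrm T}\sum_z|\nu^{(m)}(z)f(z)|\le Ce^{(3/2+2\eta)m}\,\E[f(Z)^2]^{1/2}.
\]
Thus $f\mapsto\E_{\mathrm T}\sum_z\nu^{(m)}(z)f(z)$ is a bounded linear functional on $L^2(P_Z)$. Its Riesz representer $W$ satisfies the claimed norm bound. Taking $f(z)=e^{-\ip zd}$ and averaging~\eqref{eqn:bias} over the partition gives the bias bound. \qed

\subsection{Proof of Theorem~\ref{thm:band}}

We use a standard bound for weighted empirical distribution functions.

\begin{lemma}\label{lem:dkw}
Let $V_1,\dots,V_n$ be independent variables in $\R\cup\{\infty\}$, and fix $w\in\R^n$. Put
\[
T=\sup_{y\in\R}\Big|\sum_iw_i\big(\One{V_i\le y}-\Pb\{V_i\le y\}\big)\Big|.
\]
Then $\E[T]\le4\|w\|_2$ and $\Pb\{T>\gamma\|w\|_2\}\le\alpha/4$.
\end{lemma}

\begin{proof}
By symmetrization, $\E[T]$ is at most twice the expected maximum absolute partial sum of the $w_i$, given independent random signs and ordered by the $V_i$. Doob's $L^2$ inequality bounds this expected maximum by $2\|w\|_2$. Changing $V_i$ changes $T$ by at most $|w_i|$. The bounded differences inequality therefore gives $\Pb\{T>\E[T]+x\|w\|_2\}\le e^{-2x^2}$.
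\end{proof}

\paragraph{Step 1: the confidence set for $\theta$.}
Condition on the instruments of units $n+1,\dots,2n$. The mean of $\hat q_j$ is $q_j=\E\int_{I_j}\lambda_te^{-\Lambda_t}dt$. A unit in group $j$, with its switch at $t_*$, has $S\in I_j$ with probability
\[
\E\int_{I_j}\theta_t\lambda_t\exp\Big(-\Lambda_t-\int_{t_*}^t\Delta_x\,dx\Big)dt .
\]
For $t\in I_j$, we have $|\theta_t-\theta_{jh}|\le Lh$ and $|\int_{t_*}^t\Delta_x\,dx|\le2L^2h$. Cumulative hazards are nonnegative, so this probability differs from $\theta_{jh}q_j$ by at most $hL(Lh+2L^3h)\le3L^4h^2$.

Apply Hoeffding's inequality to each $\hat p_j$ and $\hat q_j$. With probability at least $1-4Je^{-\ell}=1-\alpha/(4n)$, all of them lie within $\sqrt{\ell/(2N_j)}$ and $\sqrt{\ell/(2N_0)}$, respectively, of their means. On this event, $\theta$ satisfies~\eqref{eqn:theta}, so $\theta\in\widehat\Theta$.

\paragraph{Step 2: coverage.}
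The set $\widehat\Theta$ takes finitely many values. For each of them, $B(w)$ is continuous in $w$ and in the paths $Z_i\in L^1[0,1]$. Hence $\hat w$ is measurable. Condition on units $n+1,\dots,2n$ and on $Z_1,\dots,Z_n$, which fixes $\hat w$. By~\eqref{eqn:observed}, the conditional mean of $\widehat F(y)$ before clipping is
\[
\E_{U,Y^\infty}\Big[\One{Y^\infty\le y}\sum_{i=1}^n\hat w_i\exp\Big(-\int_0^1\theta_t^{Z_{i,t}}\lambda_t(U)\,dt\Big)\Big].
\]
If $\theta\in\widehat\Theta$, this is within $B(\hat w)$ of $F(y)$ for every $y$. Apply Lemma~\ref{lem:dkw} with $V_i=Y_i$ if $A_i=0$ and $V_i=\infty$ otherwise. Clipping cannot increase the error, so
\begin{equation}\label{eqn:cover}
\Pb\{\|\widehat F-F\|_\infty>\hat r\}\le\alpha/2,
\qquad
\E\|\widehat F-F\|_\infty\le\E[\hat r]+\alpha/(4n).
\end{equation}

\paragraph{Step 3: width.}
Taking $w=0$ shows that $\hat r\le2$. We may therefore assume that $n$ is large, and also that $\eta<1$.

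Under Assumption~\ref{asm:regular}, group $0$ has probability at least $c_0$, group $j$ has probability at least $c_0^2h$, and $q_j\ge c_0e^{-L}h$. By Chernoff's bound and Step 1, the following hold for all $j$ with probability at least $1-C/n$:
\[
\theta\in\widehat\Theta,\qquad N_0\ge cn,\qquad N_j\ge cnh,\qquad\hat q_j\ge ch .
\]
Since $nh\asymp h^{-4}$, the right-hand side of~\eqref{eqn:theta} is then at most $Ch^2\sqrt{\log n}$. Applying~\eqref{eqn:theta} to both $\vartheta$ and $\theta$, and using the Lipschitz property, we get
\begin{equation}\label{eqn:diam}
\sup_{\vartheta\in\widehat\Theta}\|\vartheta-\theta\|_\infty\le Cn^{-1/5}\sqrt{\log n}.
\end{equation}

The path $a$ in~\eqref{eqn:virtual} is bounded by $1/c_0$ and is $(L/c_0^2)$-Lipschitz. Apply Theorem~\ref{thm:weights} with $L^2/c_0^2$ in place of $L$ and with $m=\lceil(\log n)/5\rceil$. Put $w_i=W(Z_i)/n$ and $\sigma_W=\E[W(Z)^2]^{1/2}$. Then $\E\|w\|_2\le\sigma_W/\sqrt n$.

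For $\vartheta\in\widehat\Theta$ and $0\le f\le L$, let $d=(\vartheta-1)f$, so that $\|d\|_\infty\le L^2$. Since $-f-ad=f(\vartheta-\theta)/(\theta-1)$,
\begin{equation}\label{eqn:split}
\Big|\sum_iw_ie^{-\ip1f-\ip{Z_i}d}-1\Big|
\le\Big|\sum_iw_ie^{-\ip{Z_i}d}-e^{-\ip ad}\Big|+C\|\vartheta-\theta\|_\infty .
\end{equation}
To bound the first term uniformly in $d$, let
\[
T_j=\frac1n\sum_{i=1}^nW(Z_i)Z_i^{\otimes j}-\E\big[W(Z)Z^{\otimes j}\big]\in L^2([0,1]^j).
\]
Its expected $L^2$ norm is at most $\sigma_W/\sqrt n$. Expanding the exponential gives
\[
\E\sup_{\|d\|_\infty\le L^2}\Big|\sum_iw_ie^{-\ip{Z_i}d}-\E\big[W(Z)e^{-\ip Zd}\big]\Big|
\le\sum_{j\ge0}\frac{L^{2j}}{j!}\,\E\|T_j\|_{L^2}\le\frac{e^{L^2}\sigma_W}{\sqrt n}.
\]
Combining this with Theorem~\ref{thm:weights}, \eqref{eqn:diam} and~\eqref{eqn:split},
\[
\E[\hat r]\le C\Big(e^{-(1-\eta)m}+\frac{e^{(3/2+2\eta)m}}{\sqrt n}+n^{-1/5}\sqrt{\log n}+\frac1n\Big)\le Cn^{-1/5+\eta}.
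\]
The risk bound now follows from~\eqref{eqn:cover}. \qed

\subsection{Proof of Corollary~\ref{cor:functional}}

Write $H_j=\E[\widehat H_j]$ and $\rho^*=\Pb\{A=1\}$, and let $(G_0^*,G_1^*)$ be the true pair. Then $\rho^*G_0^*=F-H_0$ and $\rho^*G_1^*=H_1$. By~\eqref{eqn:cover} and Lemma~\ref{lem:dkw}, with probability at least $1-\alpha$ we have $\|\widehat F-F\|_\infty\le\hat r$ and $\|\widehat H_j-H_j\|_\infty\le\gamma/\sqrt n$ for $j=0,1$. Letting $y\to\infty$ in the bound for $\widehat H_1$ gives $|\hat\rho-\rho^*|\le\gamma/\sqrt n$. The triangle inequality shows that $(G_0^*,G_1^*)\in\widehat{\mathcal G}$.

Next, every pair in $\widehat{\mathcal G}$ satisfies
\[
\hat\rho\,\|G_0-G_0^*\|_\infty\le\hat r+2\gamma/\sqrt n+\|\widehat F-F\|_\infty+\|\widehat H_0-H_0\|_\infty+|\hat\rho-\rho^*|.
\]
Under Assumption~\ref{asm:regular}, the right-hand side is $O_P(n^{-1/5+\eta})$. The analogous bound for $G_1$ is $O_P(n^{-1/2})$, and $\hat\rho\to\rho^*>0$ in probability. The lower bounds on the densities transfer these rates to the $q$-quantiles. \qed

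\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

We use Le Cam's two-point method. The two models will be distinguishable only through instrument paths with two nearby switches.

\paragraph{Step 1: a pair of models.}
Let $\pi_0$ and $\pi_1$ be finitely supported nonnegative measures on pairs $(\lambda,\Delta)$. Denote their total masses by $|\pi_0|$ and $|\pi_1|$, and suppose that $M=|\pi_0|+|\pi_1|>0$. Let $U=(V,\lambda,\Delta)$, with $V\in\{0,1\}$, and define
\[
P\{V=v,(\lambda,\Delta)\in\cdot\,\}=\pi_v/M,
\qquad
P'\{V=v,(\lambda,\Delta)\in\cdot\,\}=\pi_{1-v}/M .
\]
In both models, draw $Z$ independently of $U$, and draw $S$ according to Assumption~\ref{asm:hazard}. Let $Y^\infty$ be $V$ plus an independent uniform variable on $[0,1]$. Let all $Y^s$, $s\le1$, equal one independent uniform variable on $[0,2]$. Put
\[
f_v(z)=\int e^{-\Lambda_1-\ip z\Delta}\,d\pi_v .
\]
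The law of $(\lambda,\Delta)$ is the same in both models, so the laws of $O$ agree on $\{A=1\}$. On $\{A=0\}$ and given $Z=z$, the density of $Y$ on $[v,v+1]$ is $f_v(z)/M$ under $P$ and $f_{1-v}(z)/M$ under $P'$. Moreover,
\begin{align}
F(1)-F'(1)&=(|\pi_0|-|\pi_1|)/M,\label{eqn:gapF}\\
P\{V=0,A=1\}-P'\{V=0,A=1\}&=\big(|\pi_0|-|\pi_1|-\E[f_0(Z)-f_1(Z)]\big)/M,\label{eqn:gapT}
\end{align}
where $F'$ is the distribution function of $Y^\infty$ under $P'$.

\paragraph{Step 2: a perturbation that one switch cannot detect.}
Divide $[0,1]$ into $3J$ intervals of length $h=1/(3J)$, with $J$ large. Group them into $J$ cells of three consecutive intervals. Fix a nonzero smooth function $\psi:\R\to[0,1]$ with compact support in $(0,1)$, and set $\psi_i(t)=h^\kappa\psi(t/h-i+1)$. We use the hazards
\[
\lambda=1+\sum_{i=1}^{3J}b_i\psi_i,\qquad\Delta=(\theta-1)\lambda,\qquad b\in\{0,1\}^{3J}.
\]
After multiplying $\psi$ by a small constant, these hazards are allowed in $\mathcal M_\kappa$ for every $J$. Let $\tau=\int\psi_i\asymp h^{1+\kappa}$ and $y_i(z)=\exp(-\int\theta^{z_t}\psi_i(t)\,dt)$. Given $b$ and $z$, the probability of remaining untreated is
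\begin{equation}\label{eqn:survival}
\exp\Big(-\int_0^1\theta^{z_t}dt\Big)\prod_iy_i(z)^{b_i}.
\end{equation}
Define the affine map $\xi(y)=(y-e^{-\tau})/(e^{-\theta\tau}-e^{-\tau})$. Then $\xi(y_i(z))\in[0,1]$. If $z$ is constant on the $i$th interval, then $\xi(y_i(z))$ equals that constant.

Consider the polynomial
\[
g(x_1,x_2,x_3)=x_2(1-x_1-x_3)+x_1x_3,
\]
which is affine in each variable. It equals one at the vertices $(0,1,0)$ and $(1,0,1)$ of the unit cube, and zero at the other six. Thus $0\le g\le1$ on the cube, and $g$ vanishes on every edge that joins two of those six vertices. If $z$ has at most one switch inside a cell, the three values $\xi(y_i(z))$ of that cell lie on such an edge.

Define a signed measure $\sigma$ on $\{0,1\}^3$ through the polynomial identity
\begin{equation}\label{eqn:gadget}
\sum_b\sigma(b)\,y_1^{b_1}y_2^{b_2}y_3^{b_3}=\varepsilon\tau^2g\big(\xi(y_1),\xi(y_2),\xi(y_3)\big).
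\end{equation}
The coefficients of $\xi$ are $O(1/\tau)$, and $g$ has degree two. So a small constant $\varepsilon>0$ ensures that $|\sigma(b)|\le1/8$ for all $b$. Setting $y_1=y_2=y_3=1$ shows that $\sigma$ has total mass $\varepsilon\tau^2\xi(1)\{1-\xi(1)\}$. As $\tau\to0$,
\[
\xi(1)\{1-\xi(1)\}\longrightarrow-\frac{\theta}{(1-\theta)^2}<0 .
\]
The total mass is therefore $-\delta$, where $\delta\asymp\tau^2$.

\paragraph{Step 3: closeness of the observed laws.}
Let $\upsilon$ be the uniform distribution on $\{0,1\}^3$. Take $\pi_0=\upsilon^{\otimes J}$ and $\pi_1=(\upsilon+\sigma)^{\otimes J}$, with one factor for each cell. Both measures are nonnegative, and
\begin{equation}\label{eqn:mass}
|\pi_0|-|\pi_1|=1-(1-\delta)^J\asymp J\tau^2\asymp h^{1+2\kappa}.
\end{equation}
By~\eqref{eqn:survival}, $f_0$ and $f_1$ factor over cells, and all factors lie in $[0,1]$. By~\eqref{eqn:gadget}, the two factors for a cell are equal unless $z$ switches at least twice inside it, and they always differ by at most $\varepsilon\tau^2$. Therefore
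\[
|f_0(z)-f_1(z)|\le\varepsilon\tau^2N(z),
\]
where $N(z)$ counts the cells with at least two switches.

The measure $K^{k(z)+1}\mu(dz)$ is $2Ke^K$ times the law of a path with a uniform initial value and Poisson switches of rate $K$. Under that law, $N$ is binomial, with $J$ trials and success probability $O(h^2)$. Hence $\E[N(Z)]\le\E[N(Z)^2]\le Ch$. The hazards are bounded, so $f_0,f_1\ge c$. The chi-squared divergence between the two laws of $O$ is thus at most
\[
C\,\E\big[\{f_0(Z)-f_1(Z)\}^2\big]\le C\tau^4h\le Ch^{5+4\kappa}.
\]
The total variation distance between the laws of $n$ observations is then at most $\frac12\{(1+Ch^{5+4\kappa})^n-1\}^{1/2}$. Given $\omega>0$, take $J=\lceil C_\omega n^{1/(5+4\kappa)}\rceil$, with $C_\omega$ large enough that this distance is at most $\omega$. Then $h^{1+2\kappa}\asymp\epsilon_n$.

\paragraph{Step 4: separation of the targets.}
By~\eqref{eqn:gapF} and~\eqref{eqn:mass}, the values of $F(1)$ differ by at least $c\epsilon_n$. Let $p$ and $p'$ be the conditional probabilities of $V=0$ given $A=1$ in the two models. Since $\E|f_0(Z)-f_1(Z)|\le Ch^{3+2\kappa}$, equation~\eqref{eqn:gapT} gives $p-p'\ge c\epsilon_n$.

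Given $A=1$, the variable $Y^\infty$ has density $p$ on $[0,1]$ and $1-p$ on $[1,2]$ under $P$, and likewise with $p'$ under $P'$. The two means differ by $p-p'$. The two distribution functions differ by $(p-p')\min(y,2-y)$ at $y$. Both densities are at most one, so the $q$-quantiles lie in $[q,1+q]$ and differ by at least $(p-p')\min(q,1-q)$. The law of $Y$ given $A=1$ is common to the two models. Hence the ATT and the QTT also differ by at least $c\epsilon_n$.

In one of the two models, any estimator misses $\beta^*$ by at least half the separation with probability at least $(1-\omega)/2$. Taking $\omega=1/3$ proves the first claim. An interval that is valid in both models contains both values of $\beta^*$ with $P$-probability at least $1-2\alpha-\omega$. Taking $\omega=(1-2\alpha)/2$ proves the second. \qed

\subsection{Proof of Proposition~\ref{prop:nonid}}

We use the pair of models from Step 1 of Appendix~\ref{sec:prooflower}. By~\eqref{eqn:gapF}, it suffices to find $\pi_0$ and $\pi_1$ with different total masses such that $f_0(Z)=f_1(Z)$ almost surely.

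For the first case, take $J$ large and greater than the maximum number of switches. Let $\pi_0$ and $\pi_1$ be the positive and negative parts of $\sigma^{\otimes J}$, with $\sigma$ from~\eqref{eqn:gadget}. Then $|\pi_0|-|\pi_1|=(-\delta)^J\ne0$. The difference $f_0(z)-f_1(z)$ factors over cells. Some cell contains no switch, and its factor is zero.

For the second case, let $\Delta\equiv1$. Let $\pi_0$ put mass $e$ on $\lambda\equiv1$, and let $\pi_1$ put mass $e^2$ on $\lambda\equiv2$. Then $f_0(z)=f_1(z)=\exp(-\int_0^1z_t\,dt)$ for every $z$. \qed

\end{document}
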